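# A 3-approximation for minimum cost node-connectivity augmentation with links between $(1+\varepsilon)k$ or more terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-$T$-Connectivity Augmentation, a graph $G=(V,E)$ has $k$ internally disjoint paths from each terminal in $T$ to each other terminal, and this number should be raised to $k+1$ by buying edges of minimum total cost. We study the version in which all purchasable edges join terminals and $|T|\ge k+2$. Nutov gave ratio $O\left(\ln\frac{|T|}{|T|-k}\right)$ for it, which is $O(\ln(1/\varepsilon))$ when $|T|\ge(1+\varepsilon)k$. For every fixed $\varepsilon>0$ we obtain ratio $3$ in this range, in polynomial time, for both directed and undirected graphs. Without this restriction on $k$, we show that the numerator $|T|$ in Nutov's bound can be replaced by $\min\{|T|,|V|-k\}$.

For $T=V$ and all $k\le|V|-2$, we obtain ratio $5/2$ for directed graphs and, by a randomized algorithm, expected ratio $13/4+\varepsilon$ for undirected graphs. The previous ratios for all $k$ were $13/4$ and $17/3$, due to Belgi and Nutov. Our main tool is an exact polynomial time algorithm for covering a crossing biset family when a bounded number of nodes meets both sides of every member.

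**Keywords** node-connectivity augmentation · approximation algorithm · crossing biset family

## 1 Introduction

### 1.1 Problems and results

A directed or undirected graph $G=(V,E)$ is **$k$-$T$-connected**, for a set $T\subseteq V$ of terminals, if it has $k$ internally disjoint $st$-paths for every ordered pair of distinct terminals $s,t$. We study two problems treated by Nutov [17].

> **$k$-$T$-Connectivity Augmentation**
> Given a $k$-$T$-connected graph $G$ and a set $\hat E$ of edges (links) **on $T$** with nonnegative costs, find a cheapest $J\subseteq\hat E$ such that $G\cup J$ is $(k+1)$-$T$-connected.

> **$k$-Connectivity Augmentation**
> This is the case $T=V$.

Throughout, we assume that the instance is feasible and that $|T|\ge k+2$. Put
$$\mu=\frac{|T|}{|T|-k},\qquad\qquad \rho=\frac{\min\{|T|,\,|V|-k\}}{|T|-k},$$
so that $1\le\rho\le\mu$. The best previous ratio for $k$-$T$-Connectivity Augmentation is $O(1+\ln\mu)$ [17, Theorem 1]. We show that the dependence on $\mu$ can be moved entirely from the ratio to the running time. We also show that in polynomial time $\mu$ can be replaced by $\rho$.

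**Theorem 1.** *$k$-$T$-Connectivity Augmentation, with $\hat E$ on $T$ and $|T|\ge k+2$, admits the following deterministic algorithms.*

*(i) Ratio $3$, for directed and for undirected graphs, in time $|T|^{O(\mu^3\log^3(2\mu))}$ times a polynomial in the input size. In particular, for every fixed $\varepsilon>0$, ratio $3$ is achievable in polynomial time when $|T|\ge(1+\varepsilon)k$.*

*(ii) Ratio $2+\log_2(3\rho)$ for directed graphs, and twice this ratio for undirected graphs, in polynomial time.*

The ratio in (ii) is constant whenever there are $O(|T|-k)$ non-terminals, however close $k$ is to $|T|$.

For $T=V$, a constant ratio for all $k$ was recently found by Belgi and Nutov [2]. We lower both of their constants.

**Theorem 2.** *For all $k$ and $n=|V|\ge k+2$, $k$-Connectivity Augmentation admits:*

*(i) for directed graphs, ratio $5/2$ in deterministic polynomial time;*

*(ii) for undirected graphs and every fixed $\varepsilon>0$, a randomized polynomial time algorithm that always returns a feasible solution, of expected cost at most $13/4+\varepsilon$ times the optimum.*

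| terminals | range | directed, previous | directed, here | undirected, previous | undirected, here |
|---|---|---|---|---|---|
| any $T$ | $\lvert T\rvert\ge(1+\varepsilon)k$ | $O(\ln\frac1\varepsilon)$ [17] | $3$ | $O(\ln\frac1\varepsilon)$ [17] | $3$ |
| any $T$ | all $k$ | $O(1+\ln\mu)$ [17] | $O(1+\ln\rho)$ | $O(1+\ln\mu)$ [17] | $O(1+\ln\rho)$ |
| $T=V$ | $n\ge3k-5$ | $3$ [17] | $5/2$ | $4$ [17] | $3$ |
| $T=V$ | $n\ge(1+\varepsilon)k$ | $13/4$ [2] | $5/2$ | $17/3$ [2] | $3$ |
| $T=V$ | all $k$ | $13/4$ [2] | $5/2$ | $17/3$ [2] | $13/4+\varepsilon$ |

**Table 1.** Polynomial time ratios for $|T|\ge k+2$ and a small fixed $\varepsilon>0$. The last entry is an expected ratio.

Theorems 1(i) and 2(ii) rest on a new polynomially solvable case. A **tight cut** is a partition $(A,X,B)$ of $V$ such that $|X|=k$, no edge of $G$ goes from $A$ to $B$, and both $A$ and $B$ contain terminals.

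**Theorem 3.** *Let $h$ be given, and suppose that some set of at most $h$ terminals meets both $A$ and $B$ for every tight cut $(A,X,B)$. Then $k$-$T$-Connectivity Augmentation, with $\hat E$ on $T$ and $|T|\ge k+2$, can be solved exactly in time $|T|^{O(h^3)}$ times a polynomial, for directed and for undirected graphs.*

The ratios in Theorems 1(ii) and 2(i) hold against the standard LP relaxation. Those in Theorems 1(i) and 2(ii) are proved only against the integral optimum. When $\mu$ is unbounded and $\rho$ is close to $\mu$, we do not improve the asymptotic polynomial time ratio of [17].

Section 2 translates the problems into covering biset families. Section 3 gives the exact algorithm, and Section 4 gives a first phase common to all our approximation algorithms. Sections 5 and 6 complete the proofs of Theorems 1 and 2.

### 1.2 Some previous and related work

If every edge may be added at unit cost, $k$-Connectivity Augmentation is polynomially solvable [8,18]. For arbitrary costs, ratios at least as good as ours are known for some very small values of $k$ or $n-k$; see [1,2,4,10,12,17]. For example, the undirected problem has ratio $2$ for $k\le2$ and ratio $3$ for $k\le4$. Belgi and Nutov [3] have also obtained constant ratios for building a $k$-connected spanning subgraph from scratch.

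Our algorithms follow the plan of [16,17]: first deal with almost all cuts that have a small side, and then cover what is left. The first phase of [16] leaves about $2\mu$ minimal small cuts, at places determined by the algorithm. Ours applies the arborescence algorithm of Edmonds and Fulkerson [5,9] to an auxiliary digraph. Every small side it leaves uncovered contains one of at most $\mu$ *roots*, and each root can be placed anywhere in its own set of at least $|T|-k$ terminals.

Covering the remaining cuts by a few auxiliary pairs, and buying an augmenting path for each pair, is an idea used in [13,15] and in [17, Lemma 8]. There, each path is charged a full optimum. What we add is that boundedly many pairs can be chosen whose paths *together* cost at most the optimum. The proof uncrosses witness sets, a technique of Williamson, Goemans, Mihail and Vazirani [19].

We borrow three further ideas. Halo families come from [6,14]. Counting the cores inside a single member, and processing the cores in two opposite orders, are from [2], which builds on [17, Lemma 6]. Transversals that induce small components in bounded degree graphs were studied by Haxell, Szabó and Tardos [11]; Section 6.2 uses a simple randomized argument in that spirit.

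## 2 Preliminaries on biset families

From now on $n=|T|$ and $d=n-k\ge2$.

**Definition 1.** A **biset** on $T$ is a pair $\mathbb A=(A,A^+)$ with $A\subseteq A^+\subseteq T$. It has **inner part** $A$, **boundary** $\partial\mathbb A=A^+\setminus A$, **co-set** $A^*=T\setminus A^+$, and **co-biset** $\mathbb A^*=(A^*,T\setminus A)$. The sets $A$ and $A^*$ are its **sides**. Intersection, union and containment of bisets are taken componentwise. Bisets $\mathbb A,\mathbb B$ **intersect** if $A\cap B\ne\emptyset$, and **cross** if in addition $A^*\cap B^*\neq\emptyset$.

In all our families both sides of every member are nonempty. In particular, comparable members cross.

**Definition 2.** A family $\mathcal F$ is **intersecting** (**crossing**) if $\mathbb A\cap\mathbb B,\mathbb A\cup\mathbb B\in\mathcal F$ for all members $\mathbb A,\mathbb B$ that intersect (cross). It is **$k$-regular** if this holds for all members that intersect and have $|A\cup B|\le d-1$. Its **co-family** is $\mathcal F^*=\{\mathbb A^*:\mathbb A\in\mathcal F\}$, and it is **symmetric** if $\mathcal F^*=\mathcal F$. We write $\mathcal F_{st}=\{\mathbb A\in\mathcal F:s\in A,\ t\in A^*\}$.

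An edge **covers** $\mathbb A$ if it goes from $A$ to $A^*$. The **residual family** $\mathcal F^J$ consists of the members that no edge of $J$ covers. The following is standard.

**Fact 1.** *An edge covers at most as many of $\mathbb A\cap\mathbb B,\mathbb A\cup\mathbb B$ as it covers of $\mathbb A,\mathbb B$. Also, $|\partial\mathbb A|+|\partial\mathbb B|=|\partial(\mathbb A\cap\mathbb B)|+|\partial(\mathbb A\cup\mathbb B)|$.*

Hence a residual family of a crossing or $k$-regular family has the same property.

View a tight cut $(A,X,B)$ as the biset $(A,A\cup X)$ on $V$, and let $\mathcal T$ be the family of restrictions of tight cuts to $T$. The next lemma is essentially known (cf. [17, Lemma 2]). We prove it because, unlike [17], we do not subdivide edges between terminals, as that would change $|V|$.

**Lemma 2.** *For an edge set $J$ on $T$, the graph $G\cup J$ is $(k+1)$-$T$-connected if and only if $J$ covers $\mathcal T$. Both $\mathcal T$ and $\mathcal T^*$ are crossing and $k$-regular, and $\mathcal T$ is symmetric if $G$ is undirected. Every $\mathbb A\in\mathcal T$ has $|A|+|A^*|\le\rho d$, and $|A|+|A^*|=d$ if $T=V$.*

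*Proof.* Covering $\mathcal T$ is clearly necessary. Suppose that $G\cup J$ has at most $k$ internally disjoint $st$-paths for some $s,t\in T$, and let $m$ be its number of $st$-edges. By Menger's theorem, some biset on $V$ with $s\in A$, $t\in A^*$ and boundary size at most $k-m$ is covered only by these $m$ edges. If $m\ge1$, at least three terminals are outside the boundary, so one side has two terminals. Move the node $s$ or $t$ of that side into the boundary. In all cases we get an uncovered biset with terminals on both sides and boundary size at most $k$. Since $G$ is $k$-$T$-connected, this is a tight cut, and $J$ misses it.

Let $\mathbb A,\mathbb B$ be tight cuts with a terminal in $A\cap B$. Then $|\partial(\mathbb A\cap\mathbb B)|\ge k$, so $|\partial(\mathbb A\cup\mathbb B)|\le k$ by Fact 1. If $A^*\cap B^*$ contains a terminal, both are equalities, and both bisets are tight cuts. Such a terminal exists if the restrictions to $T$ cross. It also exists if at least $k+1$ terminals lie outside $A\cup B$. Thus $\mathcal T$ is crossing and $k$-regular, and reversing all edges gives the same for $\mathcal T^*$. The remaining statements are immediate. $\square$

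We therefore consider the following problem.

> **Biset-Family Edge-Cover**
> Given a biset family $\mathcal F$ on $T$ and an edge set $\hat E$ on $T$ with costs $c\ge0$ that covers $\mathcal F$, find a cheapest $J\subseteq\hat E$ that covers $\mathcal F$.

For undirected edges we always assume that $\mathcal F$ is symmetric. As in [2,17], we assume that for any set $J$ of ordered pairs and any $s,t$, the least and greatest members of $(\mathcal F^J)_{st}$ can be found in polynomial time, if this family is nonempty. For $\mathcal T$ this is a minimum cut computation.

Let $\mathsf{opt}$ be the optimal cost, and let
$$\tau(\mathcal F)=\min\Big\{\sum_{e\in\hat E}c_ex_e:\ x\ge0,\ \sum_{e\text{ covers }\mathbb A}x_e\ge1\ \ \forall\mathbb A\in\mathcal F\Big\}\le\mathsf{opt}.$$
To **bidirect** an undirected instance is to replace each edge by two opposite directed edges of the same cost. This at most doubles $\tau$.

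**Definition 3.** The **cores** of $\mathcal F$ are its inclusionwise minimal members. The **halo family** of a core consists of the members that contain this core and no other.

Distinct cores of a crossing family do not cross. So cores whose co-sets have a common node have pairwise disjoint inner parts. In particular, this applies to the cores contained in one member.

Frank [7] showed that an intersecting biset family can be covered by directed edges in polynomial time at a cost equal to its LP value. We use the following known consequences; see [17, Lemma 3] and [2, Lemma 5 and Section 3].

**Lemma 3.** *Let $\mathcal F$ be crossing and let the edges be directed. Each of the following families $\mathcal G$ can be covered in polynomial time at cost $\tau(\mathcal G)$:*

*(a) $\mathcal F_{st}$, for given $s,t$;*

*(b) the members whose inner part contains a given node;*

*(c) the members that contain a given core;*

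*(d) the union of all halo families.*

Indeed, the families in (a)–(c), and each halo family, have intersecting co-families, and no directed edge covers members of two different halo families.

Call $R\subseteq T$ a **two-sided transversal** of $\mathcal F$ if it meets both sides of every member. By Lemma 2, the following two statements imply Theorems 3 and 1.

**Theorem 4 (Implies Theorem 3).** *Given $h$, directed or undirected Biset-Family Edge-Cover can be solved exactly in time $n^{O(h^3)}$ times a polynomial, if $\mathcal F$ is crossing and has a two-sided transversal of size at most $h$. The transversal need not be known.*

**Theorem 5 (Implies Theorem 1).** *Let $\mathcal F$ and $\mathcal F^*$ be crossing and $k$-regular, and let $\mu=n/d$.*

*(i) For directed or undirected edges, a cover of cost at most $2\tau(\mathcal F)+\mathsf{opt}$ can be found in time $n^{O(\mu^3\log^3(2\mu))}$ times a polynomial.*

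*(ii) If $\rho\ge1$ and $|A|\le\rho d$ for all $\mathbb A\in\mathcal F$, then a directed cover of cost at most $(2+\log_2(3\rho))\,\tau(\mathcal F)$ can be found in polynomial time. For undirected edges the bound doubles.*

## 3 Exact covers for families with a small transversal (Theorem 4)

Let $\mathcal F$ be crossing, and let $R$ be a two-sided transversal with $|R|\le h$. The **type** of a member $\mathbb A$ is the pair $(A\cap R,A^*\cap R)$. A member that lies between two members of the same type has that type too.

**Lemma 4.** *If $\mathbb X,\mathbb Y\in\mathcal F$ cross, then $\mathbb X$ crosses every member that has the type of $\mathbb Y$.*

*Proof.* Since $\mathbb X\cap\mathbb Y$ and $\mathbb X\cup\mathbb Y$ are members, $R$ meets both $X\cap Y$ and $X^*\cap Y^*$. $\square$

Let $J$ be an inclusionwise minimal cover of $\mathcal F$ by arbitrary edges on $T$, not necessarily from $\hat E$. A **witness** of $e\in J$ is a member that is covered by $e$ and by no other edge of $J$. Every edge of $J$ has a witness.

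We treat directed and undirected edges together. In the undirected case, the co-biset of a member is a member covered by the same edges. So when an edge covers a member, we may pass to the co-biset to put a prescribed end of the edge in the inner part.

**Lemma 5.** *Let $\mathbb P,\mathbb Q$ be crossing witnesses of distinct edges $e,f\in J$. Then one of $\mathbb P\cap\mathbb Q,\mathbb P\cup\mathbb Q$ is a witness of $e$, and the other is a witness of $f$.*

*Proof.* Both bisets are members, so $J$ covers them. By Fact 1, each of $e,f$ covers at most one of them, and no other edge of $J$ covers either. $\square$

**Lemma 6.** *If $|J|>2h^3$, then two distinct edges of $J$ have witnesses $\mathbb P\subseteq\mathbb Q$ of the same type.*

*Proof.* Every witness lies in $\mathcal F_{st}$ for some $s,t\in R$. Hence for some $s,t$, more than $2h$ edges have a witness in $\mathcal F_{st}$. Choose one such witness $\mathbb W$ for each of these edges, so as to maximize $\sum(|W|+|W^+|)^2$.

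Any two chosen witnesses cross. If they were incomparable, Lemma 5 would let us replace them by their intersection and union, which increases the sum. So they form a chain. Along this chain the number $|W\cap R|+|W^+\cap R|\in\{1,\dots,2h\}$ never decreases, and it increases whenever the type changes. Thus two of the witnesses have the same type. $\square$

The next lemma is the key step. It replaces two edges by a single *shortcut*, which keeps the cover feasible but covers only members that the two edges already cover.

**Lemma 7.** *Suppose that two distinct edges of $J$ have comparable witnesses of the same type. Then $J$ has distinct edges $e=uv$ and $f=u'v'$, with $u\ne v'$, such that:*

*(i) $(J\setminus\{e,f\})\cup\{uv'\}$ covers $\mathcal F$;*

*(ii) $\mathcal F_{uv'}\subseteq\mathcal F_{uv}\cup\mathcal F_{u'v'}$.*

*Proof.* Among all pairs $\mathbb P\subseteq\mathbb Q$ of witnesses of the same type and of distinct edges, take one that minimizes $|Q\setminus P|+|Q^+\setminus P^+|$. Let $\mathbb P$ be a witness of $e=uv$ with $u\in P$, and let $\mathbb Q$ be a witness of $f=u'v'$ with $u'\in Q$. Since $e$ does not cover $\mathbb Q$ and $f$ does not cover $\mathbb P$,
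$$u\in P,\qquad u'\in Q\setminus P,\qquad v\in P^*\setminus Q^*,\qquad v'\in Q^*. \tag{1}$$

We prove (i). Suppose that $\mathbb X\in\mathcal F$ is covered neither by $J\setminus\{e,f\}$ nor by $uv'$. Then $e$ or $f$ covers $\mathbb X$.

Suppose that $e$ does. We may assume $u\in X$ and $v\in X^*$, and so $v'\notin X^*$. Now $\mathbb X$ crosses $\mathbb P$, and by Lemma 4 it crosses $\mathbb Q$. Thus $\mathbb X\cup\mathbb Q\in\mathcal F$. By Fact 1, the only edges of $J$ that could cover this member are $e$ and $f$. But its co-set $X^*\cap Q^*$ does not contain $v'$, and by (1) it contains none of $u,u',v$. This contradicts that $J$ is a cover.

Suppose that $f$ covers $\mathbb X$. We may assume $u'\in X$ and $v'\in X^*$, and so $u\notin X$. Now $\mathbb X$ crosses $\mathbb Q$ and hence $\mathbb P$. Only $e$ and $f$ could cover the member $\mathbb X\cap\mathbb P$, but its inner part contains none of $u,u',v,v'$. This is again a contradiction.

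We prove (ii). Suppose that some $\mathbb X\in\mathcal F_{uv'}$ has $v\notin X^*$ and $u'\notin X$. The family $\mathcal F_{uv'}$ contains $\mathbb X,\mathbb P,\mathbb Q$ and is closed under intersection and union. So it contains
$$\mathbb Y=(\mathbb X\cup\mathbb P)\cap\mathbb Q .$$
We have $\mathbb P\subseteq\mathbb Y\subseteq\mathbb Q$, so $\mathbb Y$ has the type of $\mathbb P$. By (1),
$$u'\notin (X\cup P)\cap Q=Y,\qquad v\notin (X^*\cap P^*)\cup Q^*=Y^*.$$
As $u\in Y$ and $v'\in Y^*$, neither $e$ nor $f$ covers $\mathbb Y$. Hence a third edge $g=ab\in J$ covers it, with $a\in Y\subseteq Q$ and $b\in Y^*\subseteq P^*$.

Let $\mathbb W$ be a witness of $g$ with $a\in W$. It crosses $\mathbb Y$, and therefore it crosses $\mathbb P$. Since $g$ covers $\mathbb W\cup\mathbb P$, this biset is a witness of $g$, by Lemma 5. It contains $\mathbb P$, so it crosses $\mathbb P$ and therefore $\mathbb Q$. Since $g$ covers $\mathbb W'=(\mathbb W\cup\mathbb P)\cap\mathbb Q$, Lemma 5 shows that $\mathbb W'$ is also a witness of $g$.

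Now $\mathbb P\subseteq\mathbb W'\subseteq\mathbb Q$, and $\mathbb W'\ne\mathbb Q$ because $g\ne f$. The pair $\mathbb P,\mathbb W'$ contradicts the choice of $\mathbb P,\mathbb Q$. $\square$

For distinct $s,t\in T$, let $\hat c(st)$ be the minimum cost of a directed cover of $\mathcal F_{st}$ by edges of $\hat E$, after bidirecting if necessary. Let $I_{st}\subseteq\hat E$ be the edges used by such a cover. Both are computable by Lemma 3(a). In the undirected case $\hat c(st)=\hat c(ts)$, by symmetry. In both cases $I_{st}$ covers every member that the edge $st$ covers.

**Algorithm 1:** EXACT-COVER$(\mathcal F,h)$

1. Among all sets $J$ of at most $2h^3$ arbitrary edges on $T$ that cover $\mathcal F$, find one that minimizes $\hat c(J)$.
2. Return $\bigcup_{st\in J}I_{st}$.

*Proof of Theorem 4.* The running time is as claimed, and the output is a cover of cost at most $\hat c(J)$. It remains to show that some set examined in step 1 has $\hat c(J)\le\mathsf{opt}$.

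Among covers of any size by arbitrary edges on $T$, choose $J$ to minimize $\hat c(J)$, and subject to this to minimize $|J|$. Then $J$ is inclusionwise minimal. Since $\hat c(e)\le c_e$ for $e\in\hat E$, we have $\hat c(J)\le\mathsf{opt}$.

If $|J|>2h^3$, then Lemmas 6 and 7(i) give a cover with fewer edges. By Lemma 7(ii), $\hat c(uv')\le\hat c(uv)+\hat c(u'v')$, so this cover is no more expensive. This contradicts the choice of $J$. $\square$

## 4 Covering small bisets with movable roots

Call a biset $\mathbb A$ **small** if $|A|\le d/2$, and **large** otherwise. Two small bisets that intersect have $|A\cup B|\le d-1$. So in a $k$-regular family, the small members whose inner part contains a given node are closed under intersection.

**Theorem 6.** *Let $\mathcal F$ be $k$-regular and let the edges be directed. In polynomial time one can find pairwise disjoint sets $Z_1,\dots,Z_m\subseteq T$ (possibly $m=0$), each of size at least $d$, and a map $z:T\to\{0,\dots,m\}$ with the following property. For every choice of **roots** $r_i\in Z_i$, one can compute in polynomial time $J\subseteq\hat E$ with $c(J)\le\tau(\mathcal F)$ such that*
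$$\mathbb A\in\mathcal F^J\text{ is small and }u\in A\quad\Longrightarrow\quad z(u)\neq0\ \text{ and }\ r_{z(u)}\in A. \tag{2}$$

We construct a digraph on $T\cup\{\infty\}$, where $\infty$ is a new node. Its edges are called *arcs*.

- For $u\in T$, let $\mathbb S_u$ be the least small member of $\mathcal F$ with $u$ in its inner part. Add an arc of cost $0$ from $u$ to each other node of $S_u$. If there is no such member, add an arc $u\infty$ of cost $0$.
- For $e=uv\in\hat E$, let $\mathbb S_e$ be the least small member of $\mathcal F^{\{e\}}$ with $u$ in its inner part. Add an arc of cost $c_e$ from $u$ to each other node of $S_e$. If there is no such member, add an arc $u\infty$ of cost $c_e$. These are the *arcs of $e$*.

We maintain values $y_X\ge0$ on subsets of $T$, initially zero. The *load* of an arc is the sum of $y_X$ over the sets $X$ that it leaves. An arc is *saturated* if its load equals its cost. A *sink* is a strong component $X\subseteq T$ of the digraph of saturated arcs that no saturated arc leaves.

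**Algorithm 2:** GROW$(\mathcal F)$

1. While some sink $X$ has $|X|\le d-1$, raise $y_X$ until an arc leaving $X$ becomes saturated.
2. Return the remaining sinks $Z_1,\dots,Z_m$.

Loads never exceed costs, and saturated arcs stay saturated. A set raised earlier is strongly connected by saturated arcs, so it is contained in the current sink or disjoint from it. Hence the raised sets form a laminar family. No set is raised twice, so there are $O(n)$ iterations.

**Lemma 8.** *Every set $X$ chosen in step 1 is the inner part of a member $\mathbb X\in\mathcal F$ such that each $e\in\hat E$ covering $\mathbb X$ has an arc leaving $X$. Consequently, step 1 is well defined and $\sum_Xy_X\le\tau(\mathcal F)$.*

*Proof.* Arcs of cost zero are saturated. So for every $u\in X$, the biset $\mathbb S_u$ exists and $S_u\subseteq X$.

Let $uw$ be a saturated arc of an edge $e$, with $u,w\in X$. We claim that $S_e\subseteq X$. If $w'\in S_e\setminus X$, then the arc $uw'$ of $e$ leaves every previously raised set that contains $u$. Its load is thus at least that of $uw$, and its cost is the same. So it is a saturated arc leaving $X$, which is impossible.

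Therefore $X$ is a union of inner parts of members, and each saturated arc inside $X$ has both ends in one of these inner parts. Since $X$ is strongly connected, these members can be ordered so that each one after the first intersects the union of its predecessors. As $|X|\le d-1$, repeated use of $k$-regularity gives a member with inner part $X$. By $k$-regularity again, the union $\mathbb X$ of all members with inner part $X$ is a member.

Let $e=uv$ cover $\mathbb X$, and suppose that no arc of $e$ leaves $X$. Then $\mathbb S_e$ exists and $S_e\subseteq X$. Thus $\mathbb S_e\cup\mathbb X$ is a member with inner part $X$, and so $\mathbb S_e\subseteq\mathbb X$. But then $e$ covers $\mathbb S_e$, contrary to its definition. This proves the first statement. Since $\hat E$ covers $\mathbb X$, some arc leaves $X$.

For $e=uv$, the raised sets $X$ for which $e$ covers $\mathbb X$ all contain $u$, so they form a chain. An arc of $e$ leaves the largest of them, and hence all of them. Their values therefore sum to at most $c_e$. Thus assigning $y_X$ to $\mathbb X$ gives a feasible solution to the dual of the LP defining $\tau(\mathcal F)$. $\square$

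**Lemma 9.** *Let $X$ be a raised set or one of the sets $Z_i$, and let $r\in X$. Then $X$ has a spanning arborescence of saturated arcs directed towards $r$ that leaves each raised subset of $X$ at most once, and leaves no raised subset containing $r$.*

*Proof.* We use induction on $|X|$. Contract the maximal raised proper subsets of $X$. The saturated arcs inside $X$ still form a strongly connected digraph, so they contain a spanning arborescence directed towards the image of $r$. Expand each contracted set by induction. Its root is $r$ if it contains $r$, and otherwise it is the tail of the chosen arc leaving it. $\square$

*Proof of Theorem 6.* The sets $Z_i$ are disjoint and have size at least $d$. Each raised set is inside some $Z_i$ or disjoint from all of them. Every node reaches $\infty$ or some $Z_i$ along saturated arcs.

Contract each $Z_i$, and each maximal raised set outside them. Fix a spanning forest of saturated arcs directed towards $\infty,Z_1,\dots,Z_m$. Put $z(u)=i$ if the image of $u$ is in the tree of $Z_i$, and $z(u)=0$ if it is in the tree of $\infty$. This does not depend on the roots.

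Given the roots, expand the contracted sets by Lemma 9. For $Z_i$ use the root $r_i$, and for any other set use the tail of its forest arc. We obtain a forest $F$ in which the path from $u$ ends at $r_{z(u)}$, or at $\infty$ if $z(u)=0$. All arcs of $F$ are saturated, and $F$ leaves each raised set at most once. So its cost is at most $\sum_Xy_X\le\tau(\mathcal F)$. Let $J$ consist of the edges that have an arc in $F$.

Let $\mathbb A\in\mathcal F^J$ be small, and let $u\in A$. Then $\mathbb S_u$ exists and is contained in $\mathbb A$. The same holds for $\mathbb S_e$, for every $e\in J$ with tail $u$. So no arc of $F$ leaves $A$. The whole path from $u$ therefore lies in $A$, which gives (2). $\square$

## 5 Proof of Theorem 5

### 5.1 Ratio 3

For directed edges, apply Theorem 6 to $\mathcal F$, and apply it to $\mathcal F^*$ with the edges reversed. Use arbitrary root sets $R_1$ and $R_2$, respectively. For undirected edges, apply it once to the bidirected instance, take the underlying edges, and let $R_1=R_2$ be the root set.

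In both cases we obtain $J_0\subseteq\hat E$ with $c(J_0)\le2\tau(\mathcal F)$, and $|R_1|,|R_2|\le\mu$. For every member $\mathbb A$ of $\mathcal R=\mathcal F^{J_0}$, the set $A$ meets $R_1$ if $|A|\le d/2$, and the set $A^*$ meets $R_2$ if $|A^*|\le d/2$.

**Lemma 10.** *The family $\mathcal R$ has a two-sided transversal of size $O(\mu\log(2\mu))$.*

*Proof.* We count the large cores $\mathbb C$ of $\mathcal R$.

If $|C^*|\le d/2$, then $C^*$ contains a node of $R_2$. Cores with a common node in their co-sets have disjoint inner parts, so at most $2\mu$ of them are large. There are thus at most $2\mu^2$ large cores of this kind.

For the other large cores, the sets $C\times C^*\subseteq T\times T$ have more than $d^2/4$ elements each. They are pairwise disjoint, since cores do not cross. So there are at most $4\mu^2$ such cores.

Each large inner part contains more than a $1/(2\mu)$ fraction of $T$. Hence in any collection of large cores, some node lies in at least this fraction of the inner parts. Choosing such nodes greedily, we meet all large cores with at most $2\mu\ln(6\mu^2)+1$ nodes. Together with $R_1$, these nodes meet the inner part of every core, and thus of every member. The same argument for $\mathcal R^*$ handles the co-sets. $\square$

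Now cover $\mathcal R$ optimally by Theorem 4. Since $\mathcal R\subseteq\mathcal F$, this costs at most $\mathsf{opt}$. Part (i) follows.

### 5.2 Ratio $O(1+\ln\rho)$

By bidirecting, it suffices to treat directed edges. Let $x$ be an optimal LP solution and let $\tau=\tau(\mathcal F)$. For $e=uv$, let $M_e$ be the inner part of the greatest member of $\mathcal F_{uv}$, or $\emptyset$ if there is none. Give each node $r$ the weight $\sum_{e:\,r\in M_e}c_ex_e$. The total weight is at most $\rho d\,\tau$.

In Theorem 6, choose a lightest node of each $Z_i$ as its root. Since $|Z_i|\ge d$, the root set $R$ satisfies
$$\sum_ec_ex_e\,|R\cap M_e|\le\rho\,\tau. \tag{3}$$
Buy the corresponding edge set $J_0$, at cost at most $\tau$. Then repeat the following round until nothing is left: cover all halo families of the current residual family by Lemma 3(d).

Let $\nu_e$ be the number of current cores contained in the greatest current member that $e$ covers, with $\nu_e=0$ if $e$ covers none. These cores have disjoint inner parts within $M_e$. Before the first round, each small one contains a root, and at most $2\rho$ are large. So initially
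$$\nu_e\le|R\cap M_e|+2\rho .$$

After a round, every new core contains at least two old cores. The new cores counted by $\nu_e$ have disjoint inner parts, and the old cores inside them were counted before the round. So each round at least halves $\nu_e$.

The restriction of $x$ to the edges with $\nu_e\ge1$ is a fractional cover of the current family. Hence a round costs at most $\sum_{e:\nu_e\ge1}c_ex_e$. By (3) and the concavity of the logarithm, all rounds together cost at most
$$\sum_ec_ex_e\big(1+\log_2(|R\cap M_e|+2\rho)\big)\le\big(1+\log_2(3\rho)\big)\,\tau .$$
Adding $c(J_0)$ completes the proof of Theorem 5. $\square$

## 6 Algorithms for $k$-Connectivity Augmentation (Theorem 2)

In this section $T=V$ and $\mathcal F=\mathcal T$, so $|A|+|A^*|=d$ for every member.

### 6.1 Directed graphs

Compute $x$, $R$ and $J_0$ as in Section 5.2, with $\rho=1$, and define $\nu_e$ with respect to $\mathcal R=\mathcal F^{J_0}$. Since $|M_e|<d$, at most one of the cores counted by $\nu_e$ is large. Thus $\nu_e\le|R\cap M_e|+1$.

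We finish with the two-order procedure of [2]. List the cores of $\mathcal R$ in any order. For each core in turn, cover the still uncovered members that contain it, as in Lemma 3(c). Run this procedure a second time, starting again from $\mathcal R$, with the reversed list. Keep the cheaper of the two covers.

Charge $c_ex_e$ to $e$ at a step if $e$ covers a member handled at that step. The charges pay for the step, since $x$ restricted to the charged edges covers these members fractionally.

Let $e$ cover some member of $\mathcal R$, and fix a core $\mathbb C_e$ inside the least such member. Every member of $\mathcal R$ that $e$ covers contains $\mathbb C_e$, so $e$ is not charged after $\mathbb C_e$ is processed. It can be charged only at the $\nu_e$ cores inside the greatest member that it covers. Each of these, other than $\mathbb C_e$, precedes $\mathbb C_e$ in exactly one run. So $e$ is charged at most $2+(\nu_e-1)\le2+|R\cap M_e|$ times in total.

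By (3), the two runs cost at most $3\tau$ together. The solution therefore costs at most $\tau+\frac32\tau$, which proves part (i).

### 6.2 Undirected graphs

Here $\mu$ may be unbounded, so we apply Algorithm 1 to many small pieces rather than once. Let $N(v)$ be the set of nodes other than $v$ that are *not* adjacent to $v$ in $G$. Since $G$ is $k$-connected, $|N(v)|\le d-1$. If $\mathbb A\in\mathcal F$ and $v\in A^*$, then $A\subseteq N(v)$.

Assume $\varepsilon\le1$ and put $\delta=\varepsilon/4$. The *roots of a member* $\mathbb A$ are the roots in $A\cup A^*$.

**Algorithm 3:** UNDIRECTED-COVER$(\mathcal F,\delta)$

1. Apply Theorem 6 to the bidirected instance, choosing the roots $r_i\in Z_i$ uniformly and independently. Buy the underlying edge set $J_0$.
2. Mark each root independently with probability $\delta$. Form a graph on the unmarked roots by joining $r,r'$ if $r'\in N(r)$. Mark also all roots in components with more than $1/\delta^2$ nodes.
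3. For each marked root $r$, apply Lemma 3(b) in the bidirected instance to $\{\mathbb A\in\mathcal F^{J_0}:r\in A\}$, and buy the underlying edges.
4. List the remaining components in uniformly random order $K_1,\dots,K_p$. For $i=1,\dots,p$, buy an optimal cover of the family $\mathcal G_i$ of currently uncovered members that have no root in $K_{i+1}\cup\dots\cup K_p$.

Let $\mathcal R$ be the residual family after step 3. It is symmetric and crossing, and its members have no marked roots. By (2) and symmetry, a side of a member of $\mathcal R$ that contains no root has more than $d/2$ nodes. So every member of $\mathcal R$ has a root.

The **index** of a member of $\mathcal R$ is the largest $i$ such that it has a root in $K_i$. A member of index $i$ is covered by the end of iteration $i$, so the output is feasible. Moreover, all members of $\mathcal G_i$ have index $i$. Roots on opposite sides of a member are joined in step 2, and hence:

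$(*)$ If both sides of a member of $\mathcal R$ contain roots, then all its roots lie in one component.

**Lemma 11.** *For fixed $\delta$, step 4 can be implemented in polynomial time.*

*Proof.* Add to the edges bought so far a dummy edge from each root in $K_{i+1}\cup\dots\cup K_p$ to every other node. The resulting residual family is exactly $\mathcal G_i$. So $\mathcal G_i$ is symmetric and crossing, and the queries of Section 2 can be answered for it. By Theorem 4, it suffices to show that it has a two-sided transversal of size at most $2|K_i|\le2/\delta^2$.

By $(*)$, each side of a member of $\mathcal G_i$ that contains a root contains a root of $K_i$. It remains to meet the sides without roots, and by symmetry we need only consider inner parts.

For $r\in K_i$, consider the members $\mathbb A\in\mathcal G_i$ with $r\in A^*$ and no root in $A$. Their inner parts lie in $N(r)$ and have more than $d/2$ nodes, so any two of them cross. Their intersection is again such a member. Hence, if there are any, all their inner parts have a common node. Adding one such node for each $r$ to $K_i$ gives the transversal. $\square$

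**Lemma 12.** *The expected cost of step 3 is at most $4\delta\cdot\mathsf{opt}$.*

*Proof.* Condition on a node $w$ being a root. There are at most $(d-1)^j$ sequences $w=w_0,w_1,\dots,w_j$ of distinct nodes with $w_{\ell}\in N(w_{\ell-1})$ for all $\ell$. For each sequence, the probability that $w_1,\dots,w_j$ are all roots and escape the random marking is at most $((1-\delta)/d)^j$. Indeed, it is zero unless $w_0,\dots,w_j$ lie in distinct sets $Z_i$, and then the events are independent.

So the expected size of the component of $w$ (taken as zero if $w$ is marked at random) is at most $\sum_{j\ge0}(1-\delta)^j=1/\delta$. By Markov's inequality, this size exceeds $1/\delta^2$ with probability at most $\delta$. Removing the conditioning, every node is a marked root with probability at most $2\delta/d$.

Let $J^*$ be an optimal solution. The family of a marked root $r$ is covered by those orientations $uv$ of edges of $J^*$ that have $r\in N(v)$. So the expected cost of step 3 is at most
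$$\sum_{uv\in J^*}c_{uv}\,(|N(u)|+|N(v)|)\,\frac{2\delta}{d}\le4\delta\cdot\mathsf{opt}.\qquad\square$$

**Lemma 13.** *The expected cost of step 4 is at most $\frac54\,\mathsf{opt}$.*

*Proof.* Iteration $i$ costs no more than the edges of $J^*$ that cover a member of $\mathcal G_i$. So it suffices to show, for a fixed edge $uv$, that the expected number of distinct indices in $\mathcal R_{uv}$ is at most $5/4$.

We define a random variable $\xi_{uv}$. If $z(u)=0$, or if $r_{z(u)}$ is marked or is not in $N(v)$, then $\xi_{uv}=0$. Otherwise $\xi_{uv}$ is the number of unmarked roots in $N(v)$ whose component comes after that of $r_{z(u)}$. Define $\xi_{vu}$ with the roles of $u$ and $v$ exchanged. We claim that $\mathcal R_{uv}$ has at most $1+\xi_{uv}+\xi_{vu}$ distinct indices.

Assume $\mathcal R_{uv}\ne\emptyset$, and let $\mathbb P$ and $\mathbb Q$ be its least and greatest members. If both $P$ and $Q^*$ contain roots, then every member of $\mathcal R_{uv}$ has these roots on opposite sides. By $(*)$ there is only one index.

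Suppose that $Q^*$ contains no root. Then $|Q^*|>d/2$, so all members of $\mathcal R_{uv}$ are small. By (2), all their inner parts contain $r=r_{z(u)}$, which is therefore unmarked and in $N(v)$. A member with a root in its co-set has the index of the component of $r$, by $(*)$. Any other member has all its roots in $N(v)$. Its index is that of the component of $r$, or of the component of a root counted by $\xi_{uv}$. The case that $P$ contains no root is symmetric, with $\xi_{vu}$. This proves the claim.

Finally, suppose that $z(u)\ne0$, and let $a=|N(v)\cap Z_{z(u)}|$. The root $r_{z(u)}$ lies in $N(v)$ with probability at most $a/d$. Independently of this, each of the fewer than $d-a$ nodes of $N(v)\setminus Z_{z(u)}$ is a root with probability at most $1/d$. Given the roots and the marks, one component follows another with probability $1/2$. Hence
$$\mathbf E[\xi_{uv}]\le\frac12\cdot\frac ad\cdot\frac{d-a}d\le\frac18 .$$
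The same bound holds for $\xi_{vu}$, and the lemma follows. $\square$

Step 1 costs at most $2\tau(\mathcal F)\le2\,\mathsf{opt}$. By Lemmas 12 and 13, the expected total cost is at most
$$\left(2+4\delta+\tfrac54\right)\mathsf{opt}=\left(\tfrac{13}4+\varepsilon\right)\mathsf{opt}.$$
This completes the proof of Theorem 2.
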